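# On the complexity of strong solutions for a class of variational inequalities and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a generalized smoothness condition stated through a Bregman divergence, the Mirror Prox method finds a weak $\varepsilon$-solution of a monotone variational inequality or equilibrium problem in $O(T)$ steps. Here $T=L\Theta/\varepsilon$, where $L$ is the smoothness constant and $\Theta$ is the range of the prox-function. This paper studies the cost of a *strong* $\varepsilon$-solution under the same condition. It is shown that no bound in terms of $T$ alone exists. For prox-functions with condition number $\kappa\ge T^3$, the dimension-free complexity is of exact order $T\ln\kappa$, and an adaptive method attains it. For variational inequalities in $\mathbb R^n$, a method is constructed that needs $n^2$ operator evaluations up to logarithmic factors, however ill-conditioned the prox-function is. The exponent 2 is optimal, whereas for weak solutions the dependence on $n$ is nearly linear. Both lower bounds hold for randomized methods that know the prox-function, and already for relatively smooth convex minimization.

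## 1. Introduction

Variational inequalities (VIs) give a common language for convex minimization, saddle point problems and equilibrium models. Let $g$ be a monotone operator on a convex compact set $Q\subset\mathbb R^n$. A point $y\in Q$ is a *strong*, respectively *weak*, $\varepsilon$-solution if
$$\max_{x\in Q}\langle g(y),y-x\rangle\le\varepsilon,\qquad\text{respectively}\qquad \sup_{x\in Q}\langle g(x),y-x\rangle\le\varepsilon .$$
The first property implies the second. It can be verified from one value of $g$, and in a game with convex losses it bounds what any player gains by deviating.

Weak solutions are provided by Nemirovski's Mirror Prox method [2] and, with nearly linear dependence on $n$, by cutting plane methods [3]. For Lipschitz operators in the Euclidean setup, anchoring gives strong solutions at the rate of Mirror Prox [4–6].

Stonyakin [1] considered the abstract equilibrium problem of finding $x_*\in Q$ such that
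$$\psi(x,x_*)\ge0\quad\forall x\in Q. \tag{1}$$
He replaced Lipschitz continuity by the *generalized smoothness* condition, whose exact form is
$$\psi(x,y)\le\psi(x,z)+\psi(z,y)+LV(x,z)+LV(z,y)\quad\forall x,y,z\in Q. \tag{2}$$
Here $V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$ is the Bregman divergence of a prox-function $d$. Throughout, $\max_Qd-\min_Qd\le\Theta$ and $T:=L\Theta/\varepsilon\ge1$. The accuracy of a point in problem (1) is
$$\operatorname{Gap}(y):=-\min_{x\in Q}\psi(x,y).$$

**Example 1.1.** For $\psi(x,y)=\langle g(y),x-y\rangle$, the inequality $\operatorname{Gap}(y)\le\varepsilon$ defines a strong $\varepsilon$-solution, and (2) becomes
$$\langle g(y)-g(z),x-z\rangle\le LV(x,z)+LV(z,y). \tag{3}$$

**Example 1.2.** Let $f$ and $Ld-f$ be convex, that is, let $f$ be relatively smooth [7, 8]. Then $g=\nabla f$ satisfies (3), as observed in [10]. Indeed, the left side equals $V_f(x,z)+V_f(z,y)-V_f(x,y)$, where $V_f$ is the divergence of $f$.

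After $O(T)$ steps, the method of [1] returns a point $\tilde y$ with $\psi(\tilde y,x)\le\varepsilon$ for all $x$. This is a weak solution. Condition (2) was developed further in [9], under the name of relative Lipschitzness in [10], and in [11, 12]. For merely monotone problems these works also guarantee weak solutions. The question addressed here is what it costs to solve problem (1) itself.

A *method* knows $Q,d,L,\varepsilon$ and may perform arbitrary computations. It is charged only for oracle calls, which return $\psi(\cdot,y)$, or $g(y)$, at a point $y\in Q$. When $g=\nabla f$, the oracle may also return $f(y)$. We say that $d$ has *condition number* $\kappa$ if
$$\tfrac12\|x-y\|^2\le V(x,y)\le\tfrac\kappa2\|x-y\|^2\quad\forall x,y\in Q. \tag{4}$$

The main results are the following.

– An adaptive method solves (1) in $O(T\ln(2\kappa T))$ steps (Theorem 2.1).

– Every randomized method needs $\Omega(T\ln(\kappa/T^2))$ calls (Theorem 3.1). Thus the assumptions of [1] alone give no dimension-free rate for problem (1).

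– For VIs in $\mathbb R^n$, $n^2$ calls suffice up to logarithmic factors that do not involve $\kappa$ or any modulus of continuity of $\nabla d$ (Theorem 4.1).

– At polynomially small accuracy, every randomized method needs $\Omega(n^2)$ calls (Theorem 5.1).

The first result combines known tools: the method of [1], regularization [14], and the linear convergence argument of [10]. The main contribution is the other three. The closest earlier lower bound is that of Dragomir, Taylor, d'Aspremont and Bolte [13]. It is of order $T$, concerns function values, and applies to methods that access $d$ through gradient and mirror oracles.

## 2. An adaptive proximal method for strong solutions of equilibrium problems

Let $d$ be differentiable and 1-strongly convex on $Q$, and let $x^0=\arg\min_Qd$. Then $V(x,x^0)\le\Theta$ and $\|x-y\|^2\le8\Theta$ on $Q$. We use the assumptions of [1] with zero model error:

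(i) $\psi(\cdot,y)$ is convex and lower semicontinuous;

(ii) $\psi(x,x)=0$;

(iii) $\psi(x,y)+\psi(y,x)\le0$;

(iv) inequality (2) holds.

Recall that if $z$ minimizes $\Phi$ on $Q$ and $\Phi-cd$ is convex, then
$$\Phi(u)\ge\Phi(z)+cV(u,z)\quad\forall u\in Q. \tag{5}$$

Put $\mu=\varepsilon/(2\Theta)$ and $\psi_\mu(x,y)=\psi(x,y)+\mu(d(x)-d(y))$. Choose $0<L_{-1}\le4L$.

**Algorithm 1.** For $k=0,1,\dots$:

1. Set $L_k=L_{k-1}/2$.
2. Compute
$$y^k=\arg\min_{Q}\{\psi_\mu(\cdot,x^k)+L_kV(\cdot,x^k)\},\qquad x^{k+1}=\arg\min_{Q}\{\psi_\mu(\cdot,y^k)+L_kV(\cdot,x^k)\}.$$
3. Double $L_k$ and repeat step 2 until
$$\psi(x^{k+1},x^k)\le\psi(x^{k+1},y^k)+\psi(y^k,x^k)+\tfrac{L_k}2\big(V(x^{k+1},y^k)+V(y^k,x^k)\big). \tag{6}$$
4. Stop if $\operatorname{Gap}(y^k)\le\varepsilon$.

**Theorem 2.1.** *Under (i)–(iv) and (4), Algorithm 1 stops with $k\le\lceil(16T+2)\ln(108\kappa T)\rceil$.*

*Proof.* Test (6) holds once $L_k\ge2L$, so $L_k\le4L$. The test is unchanged if $\psi$ is replaced by $\psi_\mu$. Apply (5) to the first subproblem at $x^{k+1}$ and to the second at $u$, and add (6). This gives
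$$\tfrac{L_k}2V(y^k,x^k)+(L_k+\mu)V(u,x^{k+1})\le\psi_\mu(u,y^k)+L_kV(u,x^k).$$
Let $A_0=1$ and $A_{j+1}=A_j(1+\mu/L_j)$. Sum these inequalities over $j\le k$ with weights $A_j/L_j$, taking for $u$ the average of the $y^j$ with the same weights. By (i) and (iii), the weighted sum of the terms $\psi_\mu(u,y^j)$ is nonpositive. Hence
$$V(y^k,x^k)\le2\Theta t^2,\qquad t:=A_k^{-1/2}\le1 .$$

Now take any $u\in Q$ and put $w=y^k+t(u-y^k)$. Then $d(w)-d(y^k)\le t\Theta$. By (4), $V(w,y^k)\le4\kappa\Theta t^2$ and $V(w,x^k)\le12\kappa\Theta t^2$. Convexity, (2) and the minimality of $y^k$ yield
$$\begin{aligned}t\,\psi(u,y^k)&\ge\psi(w,x^k)-\psi(y^k,x^k)-LV(w,y^k)-LV(y^k,x^k)\\&\ge-\mu t\Theta-L_kV(w,x^k)-6\kappa L\Theta t^2 .\end{aligned}$$
Therefore $\operatorname{Gap}(y^k)\le\varepsilon/2+54\kappa L\Theta A_k^{-1/2}$. Finally, $\ln A_k\ge k/(8T+1)$. ∎

The method does not use $\kappa$. Its first $N$ iterations execute step 2 at most $2N+\log_2(4L/L_{-1})$ times.

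**Remark 2.1.** Let $z$ minimize $\psi(\cdot,x^0)+LV(\cdot,x^0)$. By (5) and (2), $\psi(u,z)\ge-LV(u,x^0)$. So a single step gives $\operatorname{Gap}(z)\le L\Theta$ for every prox-function. The next section shows that, if neither $\kappa$ nor $n$ is bounded, no fixed number of further steps improves this guarantee by more than an absolute constant.

## 3. On the unavoidable dependence on the prox-function

In the rest of the paper $\|\cdot\|$ is the Euclidean norm.

**Theorem 3.1.** *Let $T\ge3000$ and $\kappa\ge T^2$. There are a simplex $Q$ and a prox-function $d$, of range at most $\Theta$ and satisfying (4), with the following property. For every randomized method making at most $\frac{T}{4000}\ln\frac{\kappa}{T^2}$ calls, there is a convex $f$ with $Ld-f$ convex on which the output has $\operatorname{Gap}>\varepsilon$ with probability at least $2/3$.*

Replacing $Q,d,f$ by $aQ$, $a^2d(\cdot/a)$, $ba^2f(\cdot/a)$ multiplies $L$, $\Theta$ and the gap by $b$, $a^2$ and $ba^2$, and preserves $\kappa$. In both lower bounds we may therefore choose $L$ and $\Theta$ freely.

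The hard function will force mass to pass along a hidden path in a tree. We first construct one link of the path, together with a majorant of its curvature that does not depend on where the link leads.

Define $\beta$ and $\phi$ by $\beta(0)=\phi(0)=0$ and
$$\beta'(t)=\min\{1,(t/8)_+\},\qquad\phi'(t)=\min\{1,(t-3)_+\}.$$
For $s\in\mathbb R$, $y\in\mathbb R^m$ and $c\in\{1,\dots,m\}$, put
$$r=\sqrt{1+\|y\|^2},\quad P=r+\beta(s-r),\quad a_c=P-y_c,\quad f_c=\phi(a_c),\quad H=P+2r-\ln r .$$

**Lemma 3.1.** *The functions $f_c$ and $33H-f_c$ are convex in $(s,y)$. Moreover, $f_c$ vanishes near every point with $s\le1$ and $\|y\|\le1$.*

*Proof.* Along any line these functions are $C^1$ and piecewise $C^2$. Denoting derivatives along the line by dots, we have
$$\ddot P=(1-\beta')\ddot r+\beta''(\dot s-\dot r)^2\ge0,\qquad\ddot H=\ddot P+(2-1/r)\ddot r+\dot r^2/r^2, \tag{7}$$
and $\ddot f_c=\phi'\ddot P+\phi''\dot a_c^2\ge0$. It suffices to prove $\dot a_c^2\le32\ddot H$ where $a_c<4$.

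At such points $0<r-y_c<4$ and $s-r<8$. The latter gives $\beta'|\dot s-\dot r|\le\sqrt{8\ddot P}$. Write $(\dot y,0)=\dot r\,(y,1)/r+w$ with $w\perp(y,1)$. Then $\ddot r=\|w\|^2/r$, and
$$w_c^2\le(1-y_c^2/r^2)\|w\|^2\le2(r-y_c)\ddot r\le8\ddot r .$$
Since $\dot r-\dot y_c=(r-y_c)\dot r/r-w_c$, we obtain
$$|\dot a_c|\le4|\dot r|/r+\sqrt{8\ddot r}+\sqrt{8\ddot P}\le\sqrt{32\ddot H}.$$
For the last claim, $s\le1$ and $\|y\|\le1$ imply $a_c\le\sqrt2+1<3$. ∎

*Proof of Theorem 3.1.* Take $L=33$, $\Theta=5$ and
$$\alpha=\frac{1320}T=8\varepsilon<\frac12,\quad\omega=\frac6\kappa,\quad K=\Big\lfloor\frac1{3\alpha}\ln\frac{\alpha^2\kappa}{432}\Big\rfloor,\quad m=\Big\lceil\frac{3K}\omega\Big\rceil .$$
The permitted number of calls is at most $K-1$.

**Construction.** Assign a coordinate $x_v$ to each non-root node of the complete $m$-ary tree of depth $K$. For the root, let $x_v$ denote the constant $\varepsilon$. For a non-leaf node $v$, let $x_{[v]}\in\mathbb R^m$ collect the coordinates of its children. Set
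$$Q=\Big\{x\ge0:\sum x_v\le1\Big\},\qquad d(x)=\tfrac12\|x\|^2+\omega\sum_{v\text{ non-leaf}}H\Big(\frac{(1-\alpha)x_v}\omega,\frac{x_{[v]}}\omega\Big),$$
where the sum defining $Q$ excludes the root.

We have $\nabla d(0)=0$, and $H$ is 1-Lipschitz in $s$ and 3-Lipschitz in $y$. So the range of $d$ is at most $9/2$. By (7), $\ddot H\le\frac14\dot s^2+\frac{17}4\|\dot y\|^2$. Each coordinate occurs at most once as $s$ and once in $y$, so (4) holds because $1+5/\omega\le\kappa$.

Let $v_0,\dots,v_K$ be a path from the root to a leaf, with $v_k$ the $c_k$-th child of $v_{k-1}$. Put
$$f(x)=\omega\sum_{k=1}^Kf_{c_k}\Big(\frac{(1-\alpha)x_{v_{k-1}}}\omega,\frac{x_{[v_{k-1}]}}\omega\Big).$$
By Lemma 3.1, $f$ and $33d-f$ are convex.

**Every $x\in Q$ with $\operatorname{Gap}(x)\le\varepsilon$ has $x_{v_K}>\omega$.** Since $f\ge0$ and $f(0)\le\varepsilon$, we have $\langle\nabla f(x),x\rangle\ge-\varepsilon$. Testing the gap at the vertices of $Q$ shows that every partial derivative of $f$ at $x$ is at least $-2\varepsilon=-\alpha/4$.

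Let the index $k$ mark quantities in the $k$-th term of $f$. Put
$$t_k=x_{v_k}/\omega,\qquad\lambda_k=\phi_k'\beta_k',\qquad\zeta_k=\phi_k'(1-\beta_k')(1-t_k/r_k)\ge0,$$
and $\lambda_{K+1}=0$. Then
$$\partial f/\partial x_{v_k}=(1-\alpha)\lambda_{k+1}-\lambda_k-\zeta_k\ge-\alpha/4 .$$
Backward induction gives $\lambda_k+\zeta_k\le1/4$, and summation gives $\sum_k\zeta_k\le K\alpha/4$.

We claim that $t_k\ge(1-2\zeta_k)s_k-8$, where $s_k=(1-\alpha)t_{k-1}$. If $a_{c_k}\le4$, this follows from $P\ge s-4$. Otherwise $\phi_k'=1$, so $\beta_k'\le1/4$. Then $r_k\ge s_k-2$ and $t_k\ge(1-2\zeta_k)r_k$, which again gives the claim.

Iterating, and using $1-u\ge\exp(-2u)$ on $[0,1/2]$, we get
$$t_K\ge\exp(-3K\alpha)\,\frac{\alpha\kappa}{48}-\frac8\alpha\ge\frac1\alpha>1 .$$

**The path stays hidden.** Choose the path uniformly at random and fix the randomness of the method. We may assume that it makes exactly $K-1$ calls, and we regard its output as the $K$-th point.

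Consider the auxiliary run in which call $j$ is answered using only the first $j$ terms of $f$. Its $j$-th point depends only on $v_1,\dots,v_{j-1}$. This point puts mass greater than $\omega$ into the subtrees of at most $1/\omega$ children of $v_{j-1}$. So with probability at least $1-K/(m\omega)\ge2/3$, for every $j\le K$ the $j$-th point has mass at most $\omega$ in the subtree of $v_j$.

On this event the omitted terms vanish near each query point, by Lemma 3.1. The auxiliary run is then the true run, and its output has $x_{v_K}\le\omega$. Averaging gives a path on which the method fails with probability at least $2/3$. ∎

**Remark 3.1.** For $T\ge3000$ and $\kappa\ge T^3$, Theorems 2.1 and 3.1 match up to an absolute constant. In the hard instance the starting point is already a weak $\varepsilon$-solution, because $f(0)-\min_Q f\le\varepsilon$.

## 4. A method for variational inequalities with an arbitrary prox-function

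When $\kappa$ is unbounded, $g$ may change by a fixed amount over arbitrarily short distances. Locating a solution to a prescribed precision therefore does not make the gap small. Nevertheless, a polynomial bound holds. Put $M=\max_{x,y\in Q}\langle g(x^0),x-y\rangle$.

**Theorem 4.1.** *For every $Q\subset\mathbb R^n$ and every prox-function $d$, there is a deterministic method that finds a strong $\varepsilon$-solution for any monotone $g$ satisfying (3) in*
$$O\Big(n^2\ln^3\frac{2n(M+L\Theta)}\varepsilon\Big)$$
*evaluations of $g$. The implied constant is absolute.*

The method cuts the set of *gradients of the prox-function* near an approximate solution. Each cut comes from the direction in which that solution lies. This direction can be found at a cost independent of the distance to the solution.

Write $B(z,\rho)$ for a closed ball and $B=B(0,1)$. We use four standard facts.

**(a)** A half-space containing the centroid of a convex body contains at least $1/3$ of its volume (Grünbaum [15]).

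**(b)** The distance from the centroid to a supporting hyperplane is at least $1/(n+1)$ of the width in that direction.

**(c)** Let $X$ be a convex body of diameter $D$. Suppose $\|\Phi\|\le G$ and $\langle\Phi(x),x-p\rangle\ge\mu\|x-p\|^2$ on $X$, for some $p\in X$. Then $O(n\ln(2+GD/(\mu\rho^2)))$ evaluations of $\Phi$ give a point within $\rho$ of $p$.

This is the certificate argument of [3]. Run the center of gravity method until the remaining volume is below $\beta^n\operatorname{vol}X$, or until it meets a zero of $\Phi$, which must be $p$. For each $u\in X$, some point of $u+\beta(X-u)$ has been cut off, so $\min_j\langle\Phi(x_j),x_j-u\rangle\le\beta GD$. The minimax theorem gives convex weights for which the weighted sum obeys this bound for all $u$. Taking $u=p$, the weighted average $\bar x$ satisfies $\mu\|\bar x-p\|^2\le\beta GD$.

**(d)** If $F$ is monotone, $\|F\|\le1$, $\|e\|=1$ and $t>0$, then monotonicity at the points $y+te$ and $w$ gives
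$$\langle F(y+te),e\rangle\ge\langle F(w),e\rangle-2\|w-y\|/t. \tag{8}$$

In the next two lemmas, $0<\eta<1$ and $\Lambda=(5n/\eta)^2$. A convex function $h$ is known. The maps $F$ and $\nabla h$ are continuous and bounded in norm by 1 on a ball $\Omega_0$, and
$$0\le\langle F(x)-F(y),x-y\rangle\le\langle\nabla h(x)-\nabla h(y),x-y\rangle\quad\forall x,y\in\Omega_0. \tag{9}$$

**Lemma 4.1.** *Let $y,R,\sigma$ be given, with $B(y,\Lambda R)\subset\Omega_0$ and $\|F(y)\|>\sigma+4\eta$. Suppose some $q\in B(y,R)$ has $\|F(q)\|\le\sigma$. Then $O(n\ln^2\Lambda)$ evaluations of $F$ produce a ball $B(z',\rho')$ containing a point $p=y+te$, with $t>0$ and $\|e\|=1$, such that*
$$F(p)=-\sigma'e,\quad\sigma+\eta\le\sigma'\le\sigma+5\eta,\qquad B(z',\Lambda^5\rho')\subset B(p,t/\Lambda)\subset B(y,\Lambda R).$$

*Proof.* **Search along a ray.** Suppose a unit vector $u$ has $\langle F(y),u\rangle\le-\sigma-3\eta$. The function $a(\tau)=\langle F(y+\tau u),u\rangle$ is nondecreasing, and $a(2R/\eta)\ge-\sigma-\eta$ by (8). By (9), its increments are at most those of the known continuous function $\langle\nabla h(y+\tau u),u\rangle\in[-1,1]$.

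Maintain an interval with $a(\tau_-)\le-\sigma-2\eta<a(\tau_+)$. At each step, split it at a point that halves the increment of the known function. After $\lceil\log_2(4/\eta)\rceil$ evaluations, $\tau=\tau_-$ satisfies
$$-\sigma-3\eta<a(\tau)\le-\sigma-2\eta,\qquad0<\tau\le2R/\eta. \tag{10}$$

**Finding the scale.** Put $x_0=y$ and
$$U_j=\{v\in B:\langle F(x_i),v\rangle\le-\sigma-3\eta\ \text{ for all }i\le j\}.$$
While $\operatorname{vol}U_j\ge(\eta/2)^n\operatorname{vol}B$, take the centroid $v$ of $U_j$, search along $u=v/\|v\|$, and set $x_{j+1}=y+\tau u$. By (10), $v\notin U_{j+1}$. By (a), there are $O(n\ln\Lambda)$ steps.

If a unit vector $u$ has $\langle F(x_i),u\rangle<-\sigma-4\eta$ for all $i\le j$, then $U_j$ contains $B((1-\eta/2)u,\eta/2)$. Hence at least one step is made, and at termination
$$\max_i\langle F(x_i),u\rangle\ge-\sigma-4\eta\quad\text{for every unit }u. \tag{11}$$
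Let $r=\max_i\|x_i-y\|\in(0,2R/\eta]$.

**Finding the direction.** Put $\mu=\eta^2/r$. Let $p$ solve the mixed VI on $B(y,4r/\eta)$ with continuous operator $F(x)+\mu(x-y)$ and convex term $(\sigma+\eta)\|x-y\|$. Write $p=y+te$ with $\|e\|=1$.

If $t=4r/\eta$, testing this VI at $y$ gives $\langle F(p),e\rangle\le-\sigma-5\eta$. But (8) and (11) give $\langle F(p),e\rangle\ge-\sigma-\frac92\eta$. So $p$ is an interior point, and $\|F(p)\|\le\sigma+\eta+\mu t$.

Next apply (8) and (10) to the farthest point $x_i$, with $w=p$. This gives $\|F(p)\|\ge\sigma+2\eta-2t/r$, whence $t\ge\eta r/3$. In particular $p\ne y$, so $F(p)=-(\sigma+\eta+\mu t)e$, with $\mu t\le4\eta$.

By (c), applied to the operator plus a subgradient of the convex term, $p$ can be located to within $\rho'=\eta r/(6\Lambda^6)$ in $O(n\ln\Lambda)$ evaluations. The inclusions follow from $\eta r/3\le t\le8R/\eta^2\le\Lambda R/3$. ∎

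**Lemma 4.2.** *Let $\Omega_0=B(z_0,\Lambda^5\rho_0)$, and suppose $B(z_0,\rho_0)$ contains a point with $\|F\|\le\eta$. Then $O(n^2\ln^3\Lambda)$ evaluations produce a point $y\in\Omega_0$ with $\|F(y)\|\le40n\eta\ln(2\Lambda)$.*

*Proof.* We maintain $z,\rho,\sigma$ such that $\Omega=B(z,\Lambda^5\rho)\subset\Omega_0$ and some unknown $q\in B(z,\rho)$ has $\|F(q)\|\le\sigma$. Initially $\sigma=\eta$. Define
$$W=\operatorname{conv}\nabla h(\Omega)+\Lambda^{-1}B,\qquad C=\operatorname{conv}\nabla h(B(z,\Lambda\rho))+\Lambda^{-1}B,$$
and let $c$ be the centroid of $W$. A round proceeds as follows.

1. If $c\notin C$, take $y=z$ and $R=\rho$. If $c\in C$, let $y$ minimize $h-\langle c,\cdot\rangle$ on $B(z,\Lambda^2\rho)$, and take $R=2\Lambda^2\rho$.
2. If $\|F(y)\|\le\sigma+4\eta$, return $y$.
3. Otherwise apply Lemma 4.1 and pass to $z',\rho',\sigma+5\eta$.

The invariant is preserved, and the new sets satisfy $\Omega'\subset\Omega$ and $W'\subset W$. We claim that $\operatorname{vol}W'\le\frac56\operatorname{vol}W$. If $c\notin C$, then $W'\subset C$ and (a) proves the claim.

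Let $c\in C$. If $y$ is an interior point of its ball, then $\nabla h(y)=c$. Otherwise $y=z+\Lambda^2\rho u$ and $\nabla h(y)=c-\lambda u$, with $\|u\|=1$ and $\lambda\ge0$. Inequality (8) for $\nabla h$ and the inclusion $c\in C$ give $\langle\nabla h(y),u\rangle\ge\langle c,u\rangle-3/\Lambda$. In both cases $\|\nabla h(y)-c\|\le3/\Lambda$.

Apply (8) to $\nabla h$ at $y=p-te$. For $x\in\Omega'\subset B(p,t/\Lambda)$ it gives $\langle\nabla h(x),e\rangle\ge\langle\nabla h(y),e\rangle-2/\Lambda$. Therefore
$$W'\subset\{\theta:\langle\theta-c,e\rangle\ge-6/\Lambda\}. \tag{12}$$

We next show that $W$ is wide in the direction $e$. We have $\|q-p\|\le4\Lambda^3\rho$, and $w=p+4\Lambda^4\rho e$ lies in $\Omega$. By (8), $\langle F(w),e\rangle\ge-\sigma-2/\Lambda$, whereas $\langle F(p),e\rangle\le-\sigma-\eta$. By (9), $\langle\nabla h(w)-\nabla h(p),e\rangle\ge\eta-2/\Lambda$. So the width of $W$ along $e$ is at least $\eta$.

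Shrink $W$ by the factor $1-\frac1{2n}$ towards a point of $W$ minimizing $\langle\cdot,e\rangle$. The copy has at least half the volume of $W$. By (b), its centroid $c'$ satisfies
$$\langle c'-c,e\rangle\le-\frac\eta{2n(n+1)}<-\frac6\Lambda .$$
By (a) and (12), a third of the copy lies outside $W'$. This proves the claim.

The set $W$ always lies in $2B$ and contains a ball of radius $1/\Lambda$. Hence the number $k$ of completed rounds is at most $6n\ln(2\Lambda)$. The returned point has $\|F(y)\|\le5\eta(k+1)$. ∎

*Proof of Theorem 4.1.* Strong convexity of $d$ will not be used, and the other hypotheses are affine invariant. Passing to the affine hull and applying John's theorem, we may assume $B\subset Q\subset nB$. Rescale $g$, $L$ and $\varepsilon$ so that $M+L\Theta=1$.

For $z\in(1-s)Q$ we have $B(z,s)\subset Q$. Hence $\|\nabla d(z)\|\le\Theta/s$, and $V(x,z)\le2\Theta$ for $x\in B(z,s)$. Condition (3) with $y=x^0$ now gives
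$$\|g(z)\|\le M/2+3L\Theta/s\le3/s,\qquad\text{in particular}\quad\|g(0)\|\le3 .$$
Moreover, (3) gives $\tau\|g(y)-g(z)\|\le L\max_{B(z,\tau)}V(\cdot,z)+LV(z,y)$. Letting $y\to z$ and then $\tau\to0$ shows that $g$ is continuous in the interior of $Q$.

Set $s=\varepsilon/(20n)$, $X=(1-s)Q$, $Q'=(1-3s)Q$, and
$$b(x)=2s^{-2}\operatorname{dist}(x,Q')^2,\qquad F=g+\nabla b,\qquad h=Ld+b .$$
On $X$, the maps $F$ and $\nabla h$ are bounded by $G=7n/s^2$. Condition (3) with $x=y$ gives (9). Take $\eta=(s/(40Gn))^2$, so that $40Gn\eta\ln(2\Lambda)\le s$.

Let $q$ solve the VI on $X$ with operator $F(x)+(G\eta/n)x$. Testing it at the projection of $q$ onto $Q'$ gives $4s^{-2}\operatorname{dist}(q,Q')\le4/s$. Thus $B(q,s)\subset X$, the operator vanishes at $q$, and $\|F(q)\|\le G\eta$.

Using (c), locate $q$ to within $\rho_0=s/(2\Lambda^5)$. Lemma 4.2 for $F/G$ and $h/G$ then returns $y\in X$ with $\|F(y)\|\le s$.

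For $u\in Q$ put $u'=(1-3s)u$. Since $\langle\nabla b(y),y-u'\rangle\ge0$, we have $\langle g(y),y-u'\rangle\le2ns$. Also $\langle g(y),y\rangle\ge\langle g(0),y\rangle\ge-3n$. Consequently
$$(1-3s)\langle g(y),y-u\rangle=\langle g(y),y-u'\rangle-3s\langle g(y),y\rangle\le11ns,$$
and $\operatorname{Gap}(y)\le\varepsilon$. Finally, $\ln\Lambda=O(\ln(2n/\varepsilon))$. ∎

**Remark 4.1.** A weak $\varepsilon$-solution needs only $O(n\ln(2n(M+L\Theta)/\varepsilon))$ evaluations. Apply the certificate argument of (c) to $g$ on $X$, and pass from $X$ to $Q$ as in the last display.

## 5. On the optimality of the quadratic dependence on the dimension

**Theorem 5.1.** *Let $n$ be sufficiently large and $T\ge n^{38}$. There are a Euclidean ball $Q\subset\mathbb R^n$ and a prox-function $d$ of range at most $\Theta$ with the following property. For every randomized method making at most $n^2/10$ calls, there is a convex $f$, with $Ld-f$ convex and $M\le L\Theta$, on which the output has $\operatorname{Gap}>\varepsilon$ with probability at least $2/3$.*

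The minimizer will be hidden in a known finite set with about $n/2$ nested scales. At each scale there are about $n/2$ branches, and a call rules out only one of them.

Put $m=\lfloor n/2\rfloor$, $\gamma=n^{-5}$, $\omega_k=\gamma^k$ and $Q=B$. Let $e_1,\dots,e_n$ be the standard basis. For $\pi\in\{1,\dots,m\}^m$ define
$$y_k=\sum_{i<k}(\omega_ie_{\pi_i}+\omega_{i+1}\pi_ie_{m+i}),\qquad z_k=y_k+\omega_ke_{\pi_k},\qquad z^\pi=y_{m+1}.$$
Then $\|z^\pi\|\le1/2$ and $\|z^\pi-z_k\|\le n\omega_{k+1}$. The first $m$ coordinates are reused at every scale. The next $m$ record the branches taken, which lets one prox-function be strongly curved near all the points $z^\pi$.

**Lemma 5.1.** *There is a smooth function $d$, of range at most $9n^{18}$ on $B$, such that $\nabla^2d\succeq I$ everywhere and $\nabla^2d\succeq I/\omega_k$ on $B(z^\pi,\omega_k)$ for all $\pi$ and $1\le k\le m$.*

*Proof.* Let $\chi_r(t)=t^2/(2r)$ for $t\le r$ and $\chi_r(t)=t-r/2$ otherwise. Put
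$$\ell_\pi(x)=\sum_{k=1}^m\big(\pi_kx_{m+k}-\tfrac12\omega_{k+1}\pi_k^2\big),\qquad\Gamma(x)=\frac\gamma{8m}\sum_{k=1}^m\chi_{\omega_{k-2}}(\|x\|),$$
$$h(x)=\max_\pi\{\ell_\pi(x)+\Gamma(x-z^\pi)\}.$$
The function $\Gamma$ is $\gamma/8$-Lipschitz. The functions $h$ and $\ell_\pi-\ell_{\pi'}$ are $n^2$-Lipschitz.

If $\pi$ and $\pi'$ first differ at position $j$, then $\|z^\pi-z^{\pi'}\|\le2\omega_j$. Hence
$$\ell_\pi(z^\pi)-\ell_{\pi'}(z^\pi)=\tfrac12\sum_k\omega_{k+1}(\pi_k-\pi_k')^2\ge\tfrac\gamma4\|z^\pi-z^{\pi'}\| .$$
So if $\pi'$ attains the maximum at $x$, then $\frac\gamma8\|z^\pi-z^{\pi'}\|\le n^2\|x-z^\pi\|$. For $x\in B(z^\pi,2\omega_k)$ this gives $\|x-z^{\pi'}\|\le18n^2\omega_{k-1}<\omega_{k-2}$.

Thus every function active at such an $x$ is strongly convex near $x$ with modulus $\gamma^3/(8m\omega_k)$. It follows that $h$ has this modulus on $B(z^\pi,2\omega_k)$. Take $d=\frac12\|x\|^2+8m\gamma^{-3}\tilde h$, where $\tilde h$ is a mollification of $h$ with radius $\omega_m$. ∎

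*Proof of Theorem 5.1.* As in [18, 19], we use a locally smoothed maximum of affine functions with small offsets.

**Construction.** Consider the maximum of linear forms
$$N(x)=\max\Big\{x_1,\dots,x_m,\ -\sum_{j\le m}x_j,\ \pm x_{m+1},\dots,\pm x_n\Big\}.$$
It is $n$-Lipschitz, and $N(x)\ge\|x\|/(2n)$.

Choose $\pi$ uniformly at random, and independent standard exponential variables $E_{kj}$ for $k,j\le m$. Put $\lambda_k=1-k/n$. For each linear form $\ell$ in $N$, define the *piece of level $k$*
$$\lambda_k\big[\ell(x-z_k)-(2n^2+E)\,\omega_{k+1}\big],$$
where $E=E_{kj}$ if $\ell(x)=x_j$ with $j\le m$, and $E=0$ otherwise. Let $f_k$ be the maximum of the pieces of level $k$.

For smoothing we use
$$S_\delta(a)=\max\Big\{\langle p,a\rangle+\tfrac\delta2(1-\|p\|^2):\ p\ge0,\ \textstyle\sum_i p_i=1\Big\}.$$
This function is convex and nondecreasing, and $\max a\le S_\delta(a)\le\max a+\delta/2$. Its gradient lies in the simplex and is $1/\delta$-Lipschitz. An argument more than $\delta$ below the maximum can be deleted without changing $S_\delta$ locally. Set
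$$F_{m+1}=0,\qquad F_k=S_{\omega_{k+2}}(\text{pieces of level }k,\ F_{k+1}),\qquad f=F_1 .$$

**Properties of $f$.** Assume all $E_{kj}\le n^2$, an event of probability $1-o(1)$. With $\nu=N(x-z^\pi)$, we have
$$\lambda_k(\nu-4n^2\omega_{k+1})\le f_k(x)\le\lambda_k(\nu-n^2\omega_{k+1}),\qquad0\le F_{k+1}(x)\le\lambda_{k+1}\nu+\omega_{k+3}.$$
Backward induction on $k$ gives $f(z^\pi)=0$. The same bounds show that
$$\nu\ge5n^3\omega_{k+1}\ \Longrightarrow\ F_{k+1}\text{ can be deleted from }F_k\text{ near }x. \tag{13}$$

Let $k$ be the least index satisfying the inequality in (13), or $k=m$ if there is none. Each smoothed maximum has at most $2n$ arguments, all $n$-Lipschitz. So, almost everywhere,
$$\nabla^2f(x)\preceq2n^3\sum_{i\le k}\omega_{i+2}^{-1}\,I\preceq4n^3\omega_{k+2}^{-1}I .$$
If $k\ge2$, then $\|x-z^\pi\|\le10n^4\omega_k\le\omega_{k-1}$. In all cases Lemma 5.1 gives $\nabla^2d(x)\succeq I/\omega_{k-1}$. Hence $Ld-f$ is convex with $L=4n^{18}$.

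If $\nu\ge5n^3\omega_{m+1}$, then $f(x)\ge f_m(x)\ge\nu/4\ge\|x-z^\pi\|/(8n)$. Thus $\|\nabla f(x)\|\ge1/(8n)$, and
$$\operatorname{Gap}(x)\ge\langle\nabla f(x),z^\pi\rangle+\|\nabla f(x)\|\ge\frac1{16n}. \tag{14}$$
With $\Theta=9n^{18}$ and $T\ge n^{38}$, this exceeds $\varepsilon$ for large $n$. Also $M\le2n\le L\Theta$.

**An auxiliary run.** Fix the randomness of the method. Treat its output as a further query, repeated indefinitely. We answer queries in stages $k=1,\dots,m$. At the start of stage $k$, all random data of earlier levels are revealed, and all indices $1,\dots,m$ are declared closed.

Given a query $x$, put $\xi=(x-y_k)/\omega_k$. Up to a common shift and the factor $\lambda_k\omega_k$, the pieces of level $k$ are
$$\xi_j-\mathbf 1_{\{j=\pi_k\}}-\gamma E_{kj}\ \ (j\le m),\qquad1-\sum_{j\le m}\xi_j,\qquad\pm\xi_i\ \ (i>m).$$
Let $j$ maximize $\xi_j-\gamma E_{kj}$ over the closed indices.

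If $j=\pi_k$, the stage ends and the same query passes to the next stage. Otherwise we open $j$ and reveal $E_{kj}$. We then answer using the function obtained from $f$ by deleting, in $F_k$, the argument $F_{k+1}$ and the pieces with closed indices. This function depends only on revealed data.

Conditionally on the history, $\pi_k$ is uniform among the closed indices and independent of their offsets. The history imposes only lower bounds on these offsets, so they are independent shifted exponentials. This has two consequences.

First, the numbers of queries answered in the successive stages are independent and uniform on $\{0,\dots,m-1\}$. Their sum has mean $(1-o(1))n^2/8$ and variance $O(n^3)$. It exceeds $n^2/10+1$ with probability $1-o(1)$.

Second, when $j$ is opened, the probability that some closed $i$ has $\xi_i-\gamma E_{ki}$ within $3\gamma^2$ of $\xi_j-\gamma E_{kj}$ is at most $3m\gamma$. There are at most $m^2$ openings, so with probability $1-o(1)$ this never happens.

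**The auxiliary run is the true run.** Assume these two events hold and all $E_{kj}\le n^2$. Consider a query answered at stage $k$. Each closed piece lies more than $\omega_{k+2}$ below the piece just opened, so it can be deleted.

Let $a=N(x-z_k)/\omega_k$. Then $\xi_i\le a$ for $i\ne\pi_k$, and $\xi_{\pi_k}\le\xi_j+\gamma n^2\le a+\gamma n^2$. Hence
$$a\ge1-\sum_{i\le m}\xi_i\ge1-ma-\gamma n^2,$$
which gives $a\ge1/n$. Therefore $\nu\ge\omega_k/n-n^2\omega_{k+1}\ge5n^3\omega_{k+1}$. By (13), $F_{k+1}$ can be deleted too.

So with probability $1-o(1)$ all answers are correct, and the output is answered at some stage and satisfies (14). Averaging over the instances with all $E_{kj}\le n^2$ completes the proof. ∎

**Remark 5.1.** For $M\le L\Theta$ and $n^{38}\le T\le n^{O(1)}$, the complexity of strong solutions lies between $n^2/10$ and $O(n^2\ln^3n)$. On the same class, weak solutions cost $O(n\ln n)$.

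## 6. Conclusion

Under generalized smoothness, strong and weak solutions have different complexities. In high dimension, the cost rises from $T$ to $T\ln\kappa$, and it is unbounded if $\kappa$ is. When the dimension is bounded instead, the cost is polynomial for every prox-function, but it rises from nearly linear to nearly quadratic in $n$. In particular, the strong-gap guarantees of anchored methods cannot be extended to the full class of [1].

Several questions remain open. The dimension-free bounds match for $\kappa\ge T^3$, and the exact order for small $\kappa$ is not determined here. The bounds in terms of $n$ differ by logarithmic factors, and the exponent 38 has not been optimized. Theorem 4.1 counts oracle calls only. It would be useful to implement the method with practical arithmetic cost, and to extend it to abstract equilibrium problems and inexact models.
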